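\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\PR}{\mathrm{PR}}

\title{Benefit and Cost of Interpolation in Nearest Neighbor Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor (NN) rule in $\R^d$ that weights a neighbor at distance $r$
by $r^{-\gamma}$ fits its training data exactly. Xing, Song and Cheng studied
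the leading constants of its mean squared error and its classification regret
for $\gamma<d/3$. In this paper we determine both constants for every
$\gamma<d$, which is the whole range where a polynomial rate is possible. A
phase transition occurs at $\gamma=d/2$. Below it, the variance part of the
regret comes from Gaussian fluctuations at the decision boundary. Above it,
this part comes from single mislabeled neighbors throughout the support. At
$d/2$ each mechanism supplies exactly one half. We also compute a term caused by
the boundary of the support, which is absent from the earlier expansion and
dominates its bias term whenever it is nonzero. With or without this term, the
risk relative to $k$-NN is proved to be U-shaped in $\gamma$ in every dimension,
and the level at which interpolation stops being beneficial is identified.
\end{abstract}

\section{Introduction}

Many modern learning algorithms fit noisy training data perfectly and still
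predict well. Local averaging with singular weights is one of the few settings
in which this can be analyzed exactly. The interpolated nearest neighbors
algorithm (interpolated-NN) of Belkin, Hsu and Mitra \cite{BHM} averages the
responses of the $k$ nearest neighbors, with weights proportional to the power
$-\gamma$ of their distances. For $\gamma<d/2$, risk bounds were given in
\cite{BHM}, and minimax rates for a kernel version in \cite{BRT}. Larger
exponents have been studied for the rule that uses all $n$ observations. That
rule is consistent at $\gamma=d$ \cite{DGK}, with a logarithmic rate
\cite{MS}, and inconsistent for $\gamma>d$ \cite{BKS}.

Rates alone cannot tell whether interpolation helps. The closest work to ours is
that of Xing, Song and Cheng \cite{XSC}, who adapted the regret expansion of
Samworth \cite{Sam} to interpolated-NN. Their main theorem writes the risk as a
variance term of order $1/k$ plus a bias term of order $(k/n)^{4/d}$, with
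explicit dependence on $\gamma$. They deduce that a small positive $\gamma$
improves on $k$-NN. Their argument uses the Berry--Esseen theorem, so it needs
three moments of the weights, that is, $\gamma<d/3$. For $d\ge4$ their
performance curve is still below that of $k$-NN when this range ends.

We obtain the exact first-order risk for all $0\le\gamma<d$ and all $k$ with
$k\to\infty$ and $k/n\to0$. The variance term has order $1/k$ for $\gamma<d/2$,
order $(\log k)/k$ for $\gamma=d/2$, and order $k^{1-d/\gamma}$ for
$\gamma>d/2$. In classification the form of the constant changes as well. The
expansions of \cite{Sam,XSC} reduce the regret to an integral over the decision
boundary $\{\eta=1/2\}$, where $\eta$ is the regression function. For
$\gamma>d/2$ this reduction fails, and the variance constant becomes
\[
\E\big[\min\{\eta(X),1-\eta(X)\}\,|2\eta(X)-1|^{1-d/\gamma}\big].
\]

Our second contribution concerns the bias. In \cite{XSC} the density is bounded
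below on a compact support, so neighborhoods close to the edge of the support
are one-sided. Such edge effects are classical in regression \cite{Rice}, and
the associated $k$-NN rate $n^{-3/(d+3)}$ appears as an upper bound in
\cite{Aya}. We compute the resulting term of order $(k/n)^{3/d}$ exactly, for
both tasks and every $\gamma<d$. It corrects the expansion of \cite{XSC} even
for $\gamma<d/3$, and it changes the ratio between the risks of interpolated-NN
and $k$-NN. We prove that the corrected ratio is still U-shaped, so the
qualitative conclusion of \cite{XSC} survives.

Two smaller results mark the limits of this picture. When the classes are
separated and the labels are noisy, every $\gamma\in(0,d)$ replaces the
exponentially small regret of $k$-NN by a polynomial one, whose constant we find.
When $\gamma\ge d$, the risk is at least of order $1/\log k$.

Section \ref{sec:model} defines the algorithm. Section \ref{sec:const} contains
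the assumptions, the main theorem and its consequences, and Section
\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The Interpolated Nearest Neighbors Algorithm}\label{sec:model}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ in $\R^d\times\R$. Put
$\eta(x)=\E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. For a test point $x$,
let $X^1,\dots,X^k$ be its $k$ nearest neighbors in Euclidean distance, listed
in random order, with responses $Y^1,\dots,Y^k$. Let $R_{k+1}(x)$ be the
distance to the next neighbor. The interpolated-NN estimator is
\[
\widehat\eta(x)=\sum_{i=1}^kW_iY^i,\qquad
W_i=\frac{\|X^i-x\|^{-\gamma}}{\sum_{j=1}^k\|X^j-x\|^{-\gamma}}.
\]
The choice $\gamma=0$ gives $k$-NN. For $\gamma>0$ the estimator extends
continuously to the training points, with $\widehat\eta(X_i)=Y_i$.

In classification $Y\in\{0,1\}$, the Bayes rule is $g=1\{\eta>1/2\}$, and the
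classifier is $\widehat g=1\{\widehat\eta>1/2\}$. Writing $u=2\eta-1$, the two
risks are
\begin{align*}
\MSE(k,n,\gamma)&=\E(\widehat\eta(X)-\eta(X))^2,\\
\Reg(k,n,\gamma)&=P(\widehat g(X)\ne Y)-P(g(X)\ne Y)
=\E\big[|u(X)|\,1\{\widehat g(X)\ne g(X)\}\big].
\end{align*}

\section{Quantification of the Interpolation Effect for All $\gamma<d$}
\label{sec:const}

\subsection{Model Assumptions}

A function on a subset of $\R^d$ is called $C^j$ if it is the restriction of a
$C^j$ function on $\R^d$. One dot denotes a gradient and two dots a Hessian. We
work with the following conditions.
\begin{enumerate}
\item[A.1] The support $\X$ of $X$ is a compact $d$-dimensional submanifold of
$\R^d$ with $C^2$ boundary $\partial\X$. It need not be connected.
\item[A.2] $X$ has a density $f$ that is positive and $C^1$ on $\X$.
\item[A.3] (Regression.) On $\X$, $\eta$ is $C^2$, and $\sigma^2$ is continuous
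and not identically zero.
\item[A.4] (Classification.) $\eta$ is continuous on $\X$, the set
$\cS=\{x\in\X:\eta(x)=1/2\}$ is nonempty, and $\eta$ is $C^2$ on a neighborhood
of $\cS$ in $\X$. Moreover $\dot\eta\ne0$ on $\cS$, and
$\dot\eta_\parallel\ne0$ on $\partial\cS:=\cS\cap\partial\X$.
\end{enumerate}
Here $\nu$ is the inward unit normal of $\partial\X$, and
$\dot\eta_\nu=\dot\eta^\top\nu$ and
$\dot\eta_\parallel=\dot\eta-\dot\eta_\nu\nu$ are the normal and tangential
parts of the gradient. For $d=1$, A.4 forces $\partial\cS=\emptyset$. This is
the setting of \cite[Section 4.1]{XSC}, with the regularity of $\partial\X$ made
explicit and with fewer derivatives of $f$, $\eta$ and $\sigma^2$.

\subsection{Main Theorem}

We first define the quantities in the variance term. For $\gamma>0$ let
$\alpha=d/\gamma$, which is the tail index of an unnormalized weight. Put
\[
B_0=\int_\cS\frac{f}{4\|\dot\eta\|}\,d\Vol^{d-1},\qquad
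J_\gamma=\E\big[\min\{\eta(X),1-\eta(X)\}\,|u(X)|^{1-\alpha}\big],
\]
where $\Vol^0$ is counting measure. The scale $v_k$ and the constants
$A(\gamma)$ and $B(\gamma)$ are given by
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
 & v_k & A(\gamma) & B(\gamma)\\ \hline
0\le\gamma<d/2 & \dfrac{(d-\gamma)^2}{d(d-2\gamma)}\,\dfrac1k
 & \E\sigma^2(X) & B_0\\
\gamma=d/2 & \dfrac{\log k}{2k} & \E\sigma^2(X) & B_0\\
d/2<\gamma<d & (1-\gamma/d)^{\alpha}\,k^{1-\alpha}
 & \Gamma(1+\alpha)\Gamma(2-\alpha)\,\E\sigma^2(X) & J_\gamma
\end{array}
\]
Under our assumptions these constants are positive and finite (for $J_\gamma$,
see Proposition \ref{prop:coord}).

Next we define the quantities in the bias term. Let $\omega_d$ be the volume of
the unit ball and $\rho_{k,n}=(k/(n\omega_d))^{1/d}$. For $s\ge0$ let
\[
D_s=\{w\in\R^d:\ w_1\ge-s,\ \|w\|\le\ell(s)\},\qquad
c_\gamma(s)=\frac{\int_{D_s}w_1\|w\|^{-\gamma}dw}{\int_{D_s}\|w\|^{-\gamma}dw},
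\]
where $\ell(s)\in[1,2^{1/d}]$ is chosen so that $D_s$ has volume $\omega_d$.
Thus $D_s$ is the rescaled neighborhood of a point at depth $s$ below a flat
boundary. The function $c_\gamma$ is continuous, positive on $[0,1)$ and zero on
$[1,\infty)$. With
$a=(\dot\eta^\top\dot f+f\operatorname{tr}\ddot\eta/2)/(d\,f^{1+2/d})$, define
\begin{align*}
K_3(\gamma)&=\int_0^1c_\gamma(s)^2ds, &
K_4(\gamma)&=\Big(\frac{d-\gamma}{d+2-\gamma}\Big)^2,\\
A_3&=\int_{\partial\X}\dot\eta_\nu^2f^{1-3/d}\,d\Vol^{d-1}, &
A_4&=\int_\X a^2f\,dx,\\
B_3&=\int_{\partial\cS}\frac{\dot\eta_\nu^2f^{1-3/d}}{\|\dot\eta_\parallel\|}
\,d\Vol^{d-2}, &
B_4&=\int_\cS\frac{a^2f}{\|\dot\eta\|}\,d\Vol^{d-1}.
\end{align*}

\begin{theorem}\label{thm:main}
Fix $0\le\gamma<d$, assume A.1 and A.2, and let $k\to\infty$ with $k/n\to0$.

For regression, assume A.3. Put $p=3$ if $A_3>0$ and $p=4$ otherwise. Then
\[
\MSE(k,n,\gamma)=\underbrace{A(\gamma)\,v_k}_{\text{Variance}}
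+\underbrace{A_pK_p(\gamma)\,\rho_{k,n}^{\,p}}_{\text{Bias}}
+o(v_k+\rho_{k,n}^{\,p}).
\]

For classification, assume A.4. Put $p=3$ if $B_3>0$ and $p=4$ otherwise. Then
\[
\Reg(k,n,\gamma)=\underbrace{B(\gamma)\,v_k}_{\text{Variance}}
+\underbrace{B_pK_p(\gamma)\,\rho_{k,n}^{\,p}}_{\text{Bias}}
+o(v_k+\rho_{k,n}^{\,p}).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. Noise can cause a wrong prediction in
two ways. Many neighbors may fluctuate together, which matters only close to
$\cS$. Alternatively, one very close neighbor with the wrong label may outweigh
all the others. This has probability about
\[
\min\{\eta(x),1-\eta(x)\}\,(1-\gamma/d)^\alpha k^{1-\alpha}|u(x)|^{-\alpha}.
\]
After multiplication by the loss $|u(x)|$, this is integrable across $\cS$
exactly when $\gamma>d/2$, and it produces $J_\gamma$. At $\gamma=d/2$ the
integral diverges logarithmically. Each mechanism then contributes
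$B_0(\log k)/(4k)$, so a Gaussian approximation alone would miss half of the
variance term.

\begin{remark}
For $\gamma<d/3$ and $p=4$, Theorem \ref{thm:main} recovers the dependence on
$\gamma$ in \cite[Theorem 4.1]{XSC}. In regression, $p=4$ requires
$\dot\eta_\nu\equiv0$ on $\partial\X$. In classification, it requires $\cS$ to
avoid $\partial\X$ or to meet it at a right angle. Otherwise the expansion
stated in \cite{XSC} does not hold. For example, let $X$ be uniform on $[0,1]$,
$\eta(x)=x$, $\sigma^2=1$, $\gamma=0$ and $k\sim n^{4/5}$. Since $a\equiv0$, that
expansion gives $\MSE\sim n^{-4/5}$. However $A_3=2$ and $c_0(s)=(1-s)_+$, so in
fact $\MSE\sim(k/n)^3/12\sim n^{-3/5}/12$. A classification example with
$B_4=0<B_3$ is $\eta(x)=3/8+x_1/4$ with $X$ uniform on the unit disc. There is no
conflict with \cite{Sam}, where the density is smooth on an open subset of
$\R^d$ containing $\cS$.
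\end{remark}

\subsection{The Complete U-shaped Performance Curve}

Let $\Risk(n,\gamma)$ be the minimum of the MSE, or of the Regret, over
$\log n\le k\le n/\log n$. For $\gamma<d/2$ define the performance ratio
\[
\PR_p(d,\gamma)=\Big(\frac{(d-\gamma)^2}{d(d-2\gamma)}\Big)^{\frac p{d+p}}
\Big(\frac{K_p(\gamma)}{K_p(0)}\Big)^{\frac d{d+p}}.
\]

\begin{corollary}\label{cor:opt}
Under the conditions of Theorem \ref{thm:main}, suppose that $A_p>0$ in
regression, or that $B_p>0$ in classification. Then
$\Risk(n,0)\asymp n^{-p/(d+p)}$, and
\begin{align*}
\frac{\Risk(n,\gamma)}{\Risk(n,0)}&\to\PR_p(d,\gamma) &&\text{if }\gamma<d/2,\\
\frac{\Risk(n,\gamma)}{\Risk(n,0)}&\sim
\Big(\frac{p\log n}{2(d+p)}\Big)^{\frac p{d+p}}
\Big(\frac{K_p(d/2)}{K_p(0)}\Big)^{\frac d{d+p}} &&\text{if }\gamma=d/2,\\
\Risk(n,\gamma)&\asymp n^{-\frac{p(d-\gamma)}{d(d-\gamma)+p\gamma}}
&&\text{if }d/2<\gamma<d.
\end{align*}
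\end{corollary}

The constant in the last line is given by \eqref{eq:min}. The curve $\PR_4$ is
the one found in \cite{XSC} on $[0,d/3)$, and $\PR_3$ replaces it when the
boundary term is present. The next result gives the shape of both.

\begin{theorem}\label{thm:U}
For every $d\ge1$ and $p\in\{3,4\}$ there are $0<\gamma^*<\bar\gamma<d/2$ with
the following properties. The function $\PR_p(d,\cdot)$ decreases strictly on
$[0,\gamma^*]$ and increases strictly to infinity on $[\gamma^*,d/2)$. It is
below one exactly on $(0,\bar\gamma)$, and $\bar\gamma>d/5$. For $p=4$,
\[
\gamma^*=d+1-\sqrt{(d+1)^2-d^2/2},\qquad \bar\gamma=\frac{d\psi}{1+\psi},
\]
where $\psi$ is the root in $(0,1)$ of $(1-\psi^2)^2(1+2\psi/(d+2))^d=1$.
\end{theorem}

Both results are proved in Appendix \ref{app:U}. They show that optimally tuned
interpolated-NN is asymptotically better than optimally tuned $k$-NN for
$0<\gamma<\bar\gamma$, and worse for $\bar\gamma<\gamma<d$. In particular
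$\gamma=d/5$ is an improvement in every dimension and for both values of $p$.
For $p=4$ and $d\to\infty$, the equation for $\psi$ becomes
$(1-\psi^2)e^\psi=1$, so $\bar\gamma/d$ tends to approximately $0.417$.

\subsection{Effect of Separated Classes and of Non-integrable Weights}

Theorem \ref{thm:main} assumes $\cS\ne\emptyset$ and $\gamma<d$. The following
proposition, proved in Appendix \ref{app:last}, describes what happens when
either condition is dropped.

\begin{proposition}\label{prop:limits}
Assume A.1 and A.2, and let $k\to\infty$ with $k/n\to0$.
\begin{enumerate}
\item[(a)] In classification, let $\eta$ be continuous on $\X$ with
$\cS=\emptyset$. Then $\Reg(k,n,0)=O(e^{-ck})$ for some $c>0$, whereas for every
$0<\gamma<d$,
\[
\Reg(k,n,\gamma)=(J_\gamma+o(1))(1-\gamma/d)^\alpha k^{1-\alpha}.
\]
\item[(b)] Let $\gamma\ge d$. Then the MSE under A.3, and the Regret under A.4,
are eventually at least $c/\log k$ for some $c>0$.
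\end{enumerate}
\end{proposition}

Part (a) covers well separated clusters with label noise. In that situation the
bias plays no role, so interpolation has nothing to reduce and only its cost
remains.

\section{Conclusion}\label{sec:concl}

We have determined the first-order risk of interpolated-NN for every locally
integrable power weight. Raising $\gamma$ always lowers the bias, both in the
interior and at the edge of the support. It raises the variance by a constant
factor below $d/2$, by a logarithm at $d/2$, and by a power of $k$ above $d/2$.
We have kept $\gamma$ fixed and the support smooth. The window
$\gamma-d/2=O(1/\log k)$, supports with corners, and the classification
instability also studied in \cite{XSC} are not treated here.

\appendix
\bigskip\noindent
Appendix \ref{app:prelim} collects the tools, Appendix \ref{app:main} proves the
main theorem, and Appendices \ref{app:U} and \ref{app:last} prove the remaining
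statements. The letters $c,C$ denote positive constants that depend only on
$\gamma$ and the law of $(X,Y)$, unless a subscript indicates otherwise.

\section{Preliminary Propositions}\label{app:prelim}

\subsection{Fixing the Mass of the Neighborhood}\label{app:mass}

We condition on the $(k+1)$th neighbor, as in \cite{CD,BHM,XSC}. Let
$F_x(r)=P(\|X-x\|\le r)$. By A.1 and A.2, $F_x$ is continuous and
$cr^d\le F_x(r)\le Cr^d$ for $x\in\X$ and $r\le\operatorname{diam}\X$. The
variable $Q=F_x(R_{k+1}(x))$ is the $(k+1)$th order statistic of $n$ uniform
variables, so its law does not depend on $x$. Given $Q=q$, the pairs $(X^i,Y^i)$
are i.i.d.\ copies of $(X,Y)$ conditioned on $\|X-x\|\le r$, where
$r=r_q(x)=\min\{r':F_x(r')=q\}$.

Let $\mathcal R(k,q)$ be the pointwise risk in this conditional model,
integrated against $f$. It is bounded, and the risk equals $\E\mathcal R(k,Q)$.
Put $\rho=(q/\omega_d)^{1/d}$. \emph{It suffices to prove Theorem \ref{thm:main}
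for $\mathcal R(k,q)$, with $\rho$ in place of $\rho_{k,n}$, along every sequence
$k\to\infty$, $q\to0$.} Indeed, the expansion then holds uniformly over
$q\le2k/n$. The Chernoff bound gives
\[
P(Q>2k/n)=P(\mathrm{Bin}(n,2k/n)\le k)\le e^{-k/4}=o(v_k).
\]
Since $nQ/k\to1$ in probability, we also have
$\E[Q^{p/d};Q\le2k/n]\sim(k/n)^{p/d}$.

From now on we work in the conditional model. Choose a constant
$\Lambda\ge\max_\X f^{-1/d}$ such that $c\rho\le r_q(x)\le\Lambda\rho$ on $\X$.
Let $\delta(x)=\operatorname{dist}(x,\partial\X)$, and split $\X$ into
\[
\X_\partial=\{\delta<\Lambda\rho\},\qquad \X_\circ=\X\setminus\X_\partial .
\]
For $x\in\X_\circ$ the ball $B(x,r)$ lies in $\X$, and
$r=\rho f(x)^{-1/d}(1+O(\rho))$.

Put $V_i=(\|X^i-x\|/r)^{-\gamma}\ge1$, so that $W_i=V_i/\sum_jV_j$. For
$\gamma>0$ and $v\ge1$ we have $P(V_1>v)=F_x(rv^{-1/\gamma})/F_x(r)$. Hence,
uniformly in $x$ and $v$,
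\begin{align}
P(V_1>v)&\le Cv^{-\alpha} &&(x\in\X,\ v>0),\label{eq:T1}\\
P(V_1>v)&=(1+O(\rho))v^{-\alpha} &&(x\in\X_\circ,\ v\ge1).\label{eq:T2}
\end{align}
For $\gamma=0$ we have $V_i=1$. In that case we set $\alpha=3$, so that
\eqref{eq:T1} holds, and \eqref{eq:T2} is not needed. For $\gamma<d$ it follows
that $\mu_x:=\E V_1\in[1,C]$, and that $\mu_x\to\mu:=d/(d-\gamma)$ uniformly on
$\X_\circ$. For $\gamma<d/2$, also $\E V_1^2\to d/(d-2\gamma)$ uniformly on
$\X_\circ$.

\subsection{Coordinates and Bias}

Near a compact $C^2$ boundary, the signed distance is $C^2$, and
$(z,s)\mapsto z+s\nu(z)$ is a $C^1$ system of coordinates with Jacobian $1+O(s)$
\cite[Section 14.6]{GT}. For classification we need a version of the tube
coordinates of \cite{Sam} that respects $\partial\X$.

\begin{proposition}\label{prop:coord}
Under A.1, A.2 and A.4, for small $u_0,s_0>0$ there are $C^1$ diffeomorphisms
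\begin{align*}
\Phi&:\cS\times(-u_0,u_0)\to\{x\in\X:|u|<u_0\},\\
\Psi&:\partial\cS\times[0,s_0)\times(-u_0,u_0)\to
\{x\in\X:\delta<s_0,\ |u|<u_0\}
\end{align*}
with bounded continuous Jacobians and the following properties.
\begin{enumerate}
\item[(a)] $\Phi(x_0,0)=x_0$ and $u(\Phi(x_0,w))=w$. The Jacobian at $w=0$ is
$1/(2\|\dot\eta(x_0)\|)$.
\item[(b)] The point $x=\Psi(z_0,s,w)$ has $\delta(x)=s$, $u(x)=w$ and
$\|x-z_0\|\le C(s+|w|)$. The Jacobian at $s=w=0$ is
$1/(2\|\dot\eta_\parallel(z_0)\|)$.
\end{enumerate}
Consequently $u(X)$ has a bounded continuous density on $(-u_0,u_0)$, equal to
$2B_0$ at zero. The part of this density that comes from $\X_\partial$ is at
most $C\rho$.
\end{proposition}

\begin{proof}
By compactness, $\{|u|\le u_0\}$ lies in any given neighborhood of $\cS$ when
$u_0$ is small. Near $\partial\cS$ the $C^1$ fields $\dot u$ and $\dot\delta$
are linearly independent. Let $\xi_u,\xi_\delta$ be the dual basis of their
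span. The flow of $\xi_u$ increases $u$ at unit speed and preserves $\delta$,
and the flow of $\xi_\delta$ does the reverse. Use a cutoff function to join
$\xi_u$ near $\partial\X$ to $\dot u/\|\dot u\|^2$ away from $\partial\X$. The
resulting $C^1$ field $\xi$ satisfies $\xi^\top\dot u=1$ and is tangent to
$\partial\X$.

Let $\Phi$ be the flow of $\xi$. Let $\Psi(z_0,s,w)$ be obtained by flowing from
$z_0$ along $\xi_\delta$ for time $s$, and then along $\xi$ for time $w$.
Flowing backwards gives the inverses. The Jacobian in (a) is the component of
$\xi$ normal to $\cS$, namely $1/\|\dot u\|$. The Jacobian in (b) is the area
spanned by $\xi_u$ and $\xi_\delta$. This is the reciprocal of the area
$2\|\dot\eta_\parallel\|$ spanned by $\dot u$ and $\nu$. The last two assertions
follow by a change of variables.
\end{proof}

For $\gamma<d$ define $\Delta_i=\eta(X^i)-\eta(x)$ and
$b(x)=\E[V_1\Delta_1]/\mu_x$. Uniform continuity of $\eta$ gives
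$\sup_\X|b|\to0$. For $z\in\partial\X$ and $t\ge0$ put
\begin{equation}\label{eq:Theta}
\Theta(z,t)=f(z)^{-1/d}\,\dot\eta_\nu(z)\,c_\gamma\big(tf(z)^{1/d}\big),
\quad\text{so that}\quad
\int_0^\Lambda\Theta(z,t)^2dt=K_3(\gamma)f(z)^{-3/d}\dot\eta_\nu(z)^2.
\end{equation}

\begin{proposition}\label{prop:bias}
The following hold uniformly in $x$ as $q\to0$. In classification, $x$ is
restricted to $\{|u|<u_0\}$ with $u_0$ small.
\begin{enumerate}
\item[(a)] If $x\in\X_\circ$, then
$b(x)=\rho^2\big(K_4(\gamma)^{1/2}a(x)+o(1)\big)$.
\item[(b)] If $x=z+\rho t\nu(z)$ with $z\in\partial\X$ and $0\le t<\Lambda$,
then $b(x)=\rho\,\Theta(z,t)+O(\rho^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Taylor's formula at $x$ gives, uniformly,
\[
(\eta(x+h)-\eta(x))f(x+h)=f\dot\eta^\top h+(\dot\eta^\top h)(\dot f^\top h)
+\tfrac12fh^\top\ddot\eta h+o(\|h\|^2).
\]
Under the density proportional to $\|h\|^{-\gamma}$ on $B(0,r)$, the vector $h$
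has mean zero and second moment matrix $\frac{d-\gamma}{d+2-\gamma}r^2I/d$. The
mean of $f(x+h)$ is $f(x)+O(\rho)$. Now substitute
$r=\rho f(x)^{-1/d}(1+O(\rho))$.

(b) Take $\nu(z)$ as the first coordinate axis and write $w=(w_1,w')$. Consider
\[
U=\{\|w\|\le r/\rho,\ x+\rho w\in\X\},\quad
U'=\{\|w\|\le r/\rho,\ w_1\ge-t\},\quad
U''=f(z)^{-1/d}D_{tf(z)^{1/d}}.
\]
Since $\partial\X$ is $C^2$, the set $U\triangle U'$ is contained in
$\{|w_1+t|\le C\rho\|w'\|^2,\ \|w'\|\le\Lambda\}$. It is null if $d=1$. If
$d\ge2$, then $\gamma<d$ gives
\[
\int_{U\triangle U'}(1+\|w\|^{-\gamma})\,dw\le
C\rho\int_{\|w'\|\le\Lambda}(\|w'\|^2+\|w'\|^{2-\gamma})\,dw'\le C\rho .
\]
The identity $F_x(r)=q$ reads $\int_Uf(x+\rho w)dw=\omega_d$. Hence
$\Vol(U')=\omega_d/f(z)+O(\rho)=\Vol(U'')+O(\rho)$. The sets $U'$ and $U''$ are
intersections of one half-space with concentric balls of radii at least $c$. They
are therefore nested and agree on $B(0,c)$. It follows that
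$\int_{U\triangle U''}\|w\|^{-\gamma}dw\le C\rho$, and so
\[
b(x)=\frac{\int_U\|w\|^{-\gamma}\big(\rho\dot\eta(z)^\top w+O(\rho^2)\big)
(f(z)+O(\rho))\,dw}{\int_U\|w\|^{-\gamma}(f(z)+O(\rho))\,dw}
=\rho\,\frac{\int_{U''}\|w\|^{-\gamma}\dot\eta(z)^\top w\,dw}
{\int_{U''}\|w\|^{-\gamma}dw}+O(\rho^2).
\]
The coordinates $w'$ integrate to zero by symmetry, so the last ratio is
$\Theta(z,t)$.
\end{proof}

\subsection{Sums with Heavy Tails}

The next proposition consists of a Fuk--Nagaev type bound and the principle of a
single big jump. Both are classical for a fixed law; see \cite{Nag}. We give a
proof because our laws vary with $k$, $q$ and $x$. It uses Rosenthal's
inequality \cite{Ros}: for centered i.i.d.\ $\xi_i$ and $m\ge2$,
\[
\E\Big|\sum_{i=1}^k\xi_i\Big|^m\le
C_m\big(k\E|\xi_1|^m+(k\E\xi_1^2)^{m/2}\big).
\]

\begin{proposition}\label{prop:jump}
Fix $\alpha>1$ and $C_0$. Let $Z_1,\dots,Z_k$ be i.i.d.\ with
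$P(|Z_1|>v)\le C_0v^{-\alpha}$ for all $v>0$, and let $S_k$ be their sum. For
$y>0$ put $\lambda=ky^{-\alpha}$ and $\theta=k\E[Z_1^2;|Z_1|\le y]/y^2$.
\begin{enumerate}
\item[(a)] $P(|S_k-\E S_k|\ge y)\le C(\lambda+\theta^\alpha)$, where $C$ depends
only on $\alpha$ and $C_0$.
\item[(b)] Let $k\to\infty$, with $y$ and the law of $Z_1$ allowed to vary.
Suppose that $\E S_k\sim y$, $\lambda\to0$, $\theta^\alpha=o(\lambda)$, and
$(vy)^\alpha P(Z_1<-vy)\to\kappa$ for each $v>0$. Then $P(S_k\le0)$ and
$P(S_k<0)$ both equal $(\kappa+o(1))\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\epsilon\in(0,1]$, call $Z_i$ big if $|Z_i|>\epsilon y$. Let
$Z_i'=Z_i1\{|Z_i|\le\epsilon y\}$ and $S_k'=\sum_iZ_i'$. Integrating the tail
bound gives
\[
kP(Z_1\text{ is big})\le C\epsilon^{-\alpha}\lambda,\qquad
|\E S_k-\E S_k'|\le C\epsilon^{1-\alpha}\lambda y,\qquad
k\E|Z_1'|^{2\alpha}\le C\epsilon^\alpha\lambda y^{2\alpha}.
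\]
By the inequalities of Markov and Rosenthal with $m=2\alpha$,
\begin{equation}\label{eq:ros}
P(|S_k'-\E S_k'|\ge y/2)\le C(\epsilon^\alpha\lambda+\theta^\alpha).
\end{equation}

(a) Take $\epsilon=1$. The claim is trivial unless $\lambda$ is below a small
constant. In that case $|\E S_k-\E S_k'|\le y/2$, and we add to \eqref{eq:ros}
the probability that some summand is big.

(b) Fix $\epsilon<1/2$. Since $\E S_k'\sim y$, the probability that $S_k\le0$
with no big summand is at most $(C\epsilon^\alpha+o(1))\lambda$ by
\eqref{eq:ros}. The probability of two or more big summands is
$O(\lambda^2)=o(\lambda)$. Let $\mathcal G$ be the event that none of
$Z_2,\dots,Z_k$ is big and $|Z_2+\dots+Z_k-y|<\epsilon y$. It is independent of
$Z_1$. Since $\lambda\to0$ and $\theta\to0$, Chebyshev's inequality gives
$P(\mathcal G)\to1$. The probability that exactly one summand is big and
$S_k\le0$ lies between
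\[
kP(Z_1<-(1+\epsilon)y)P(\mathcal G)\quad\text{and}\quad
kP(Z_1<-(1-\epsilon)y)+kP(Z_1\text{ is big})P(\mathcal G^c),
\]
and the same holds with $S_k<0$. These bounds equal
$(\kappa(1\pm\epsilon)^{-\alpha}+o(1))\lambda$. Finally let $\epsilon\to0$.
\end{proof}

We apply this with $|Z_i|\le V_i$ and $y=kt$, where $0<t\le\mu$. Then
$\lambda=k^{1-\alpha}t^{-\alpha}$, and \eqref{eq:T1} gives
\begin{equation}\label{eq:theta}
\theta\le\frac C{kt^2}\quad(\alpha>2),\qquad
\theta\le C\lambda\log k\quad(\alpha=2),\qquad
\theta\le C\lambda\quad(\alpha<2).
\end{equation}
In each case $\theta^\alpha=o(\lambda)$ for fixed $t$. Part (a) yields, uniformly
in $x\in\X$ and $0<t\le1$,
\begin{equation}\label{eq:tail}
P(|S_k-\E S_k|\ge kt)\le C\pi_k(t),\qquad
\pi_k(t)=\begin{cases}
\min\{1,(v_k/t^2)^{\alpha/2}\},&\gamma<d/2,\\
\min\{1,(kt^2)^{-1}+(v_k/t^2)^2\},&\gamma=d/2,\\
v_kt^{-\alpha},&\gamma>d/2.
\end{cases}
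\end{equation}
Directly from this definition,
\begin{equation}\label{eq:pi}
\pi_k(\epsilon t)\le C_\epsilon\pi_k(t),\qquad
\int_0^1t\,\pi_k(t)\,dt\le Cv_k .
\end{equation}
For fixed $t$ we have $\pi_k(t)=O(v_k)$, and $\pi_k(t)=o(v_k)$ if
$\gamma\le d/2$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We write $K_p$ for $K_p(\gamma)$.

\subsection{Regression}

Put $\bar\Delta=\sum_iW_i\Delta_i$. Conditioning on $X^1,\dots,X^k$ and using
the uniform continuity of $\sigma^2$, we get, uniformly in $x$,
\[
\E(\widehat\eta(x)-\eta(x))^2=(\sigma^2(x)+o(1))\,\E\sum_iW_i^2+\E\bar\Delta^2 .
\]

\emph{Variance.} For a fixed law with a Pareto tail, the asymptotics of
$\E\sum_iW_i^2$ are known \cite{AT}. We derive what is needed for our varying
laws. Let $\Sigma=V_2+\dots+V_k\ge k-1$. Then $\E\sum_iW_i^2=k\E\phi(\Sigma)$,
where $\phi$ is the decreasing function
\[
\phi(y)=\E\Big(\frac{V_1}{V_1+y}\Big)^2
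=\int_0^\infty\frac{2vy}{(v+y)^3}P(V_1>v)\,dv .
\]
Fix $x$ in the interior of $\X$. By \eqref{eq:T2}, as $y\to\infty$ and $q\to0$,
\[
\phi(y)\sim\begin{cases}
\dfrac d{d-2\gamma}\,y^{-2},&\gamma<d/2,\\[2mm]
2y^{-2}\log y,&\gamma=d/2,\\[1mm]
y^{-\alpha}\displaystyle\int_0^\infty\frac{2w^{1-\alpha}}{(1+w)^3}dw
=\Gamma(1+\alpha)\Gamma(2-\alpha)\,y^{-\alpha},&\gamma>d/2.
\end{cases}
\]
Thus $k\phi(sk)/v_k\to(\mu/s)^{\min\{\alpha,2\}}A(\gamma)/\E\sigma^2(X)$ for each
$s>0$. The same integrals with \eqref{eq:T1} give
$k\phi(\Sigma)\le k\phi(k-1)\le Cv_k$ on all of $\X$. By \eqref{eq:tail},
$\Sigma/k\to\mu$ in probability. Monotonicity of $\phi$ and bounded convergence
now give $k\E\phi(\Sigma)/v_k\to A(\gamma)/\E\sigma^2(X)$. By bounded
convergence in $x$, the integrated variance is $(A(\gamma)+o(1))v_k$.

\emph{Bias.} Choose $C_1$ with $|\Delta_i-b|\le C_1\rho$, and put
$Z_i=V_i(\Delta_i-b)/(C_1\rho)$. These variables are centered, $|Z_i|\le V_i$,
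and $|\bar\Delta-b|\le C_1\rho\min\{1,|S_k|/k\}$. By \eqref{eq:tail} and
\eqref{eq:pi}, $\E(\bar\Delta-b)^2\le C\rho^2v_k$. The Cauchy--Schwarz
inequality then gives
\[
\int_\X\E\bar\Delta^2f=(1+o(1))\int_\X b^2f+o(v_k).
\]
Proposition \ref{prop:bias}(a) gives
$\int_{\X_\circ}b^2f=(A_4K_4+o(1))\rho^4$. Part (b), in normal coordinates,
gives
\[
\int_{\X_\partial}b^2f=\rho\int_{\partial\X}\int_0^\Lambda
\big(\rho\Theta(z,t)+O(\rho^2)\big)^2(f(z)+O(\rho))\,dt\,d\Vol^{d-1}(z).
\]
By \eqref{eq:Theta} this equals $A_3K_3\rho^3+O(\rho^4)$. If $A_3=0$, then
$\Theta\equiv0$ and it is $O(\rho^5)$. This proves the regression statement.
\qed

\subsection{Classification}

\subsubsection{Brief Summary}

Let $Z_i=V_i(2Y^i-1)$ and $\zeta=(S_k-\E S_k)/(k\mu_x)$. Then
$\widehat g(x)=1$ exactly when
\[
T:=S_k/(k\mu_x)=u(x)+2b(x)+\zeta>0 .
\]
With $e(x)=P(\widehat g(x)\ne g(x))$ we have $\mathcal R(k,q)=\int_\X|u|ef$. Let
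$h=(v_k+\rho^4)^{1/2}$, and let $M\ge1$ be a large constant. Split the integral
into $I_1+I_2+I_3$ according to the regions
\[
\X_\circ\cap\{|u|\le Mh\},\qquad \X_\circ\cap\{|u|>Mh\},\qquad \X_\partial .
\]
Step 1 gives two pointwise limits, and Steps 2--4 treat the three regions. Since
it is enough to argue along subsequences, we may assume that
$\sqrt{v_k}/h\to l_1$ and $\rho^2/h\to l_2$.

\subsubsection{Details}

\emph{Step 1: pointwise limits.} Put $\tau^2=1$, $1/2$ or $0$ according as
$\gamma<d/2$, $\gamma=d/2$ or $\gamma>d/2$. We claim that, along any sequence of
points $x\in\X_\circ$ with $u(x)\to0$,
\begin{equation}\label{eq:clt}
\zeta/\sqrt{v_k}\to N(0,\tau^2)\quad\text{in distribution}.
\end{equation}
Note that $Z_1^2=V_1^2$ and $\E Z_1=\mu_x(u+2b)\to0$.

If $\gamma<d/2$, then $\mathrm{Var}(\zeta)\sim v_k$. A moment of $Z_1$ of order
above two is bounded by \eqref{eq:T1}, so Lyapunov's theorem applies.

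If $\gamma=d/2$, truncate at $y=\sqrt k(\log k)^{1/4}$. The probability that
some summand is changed is $O(k/y^2)\to0$. The mean of the sum changes by
$O(k/y)=o(\sqrt{k\log k})$. By \eqref{eq:T2}, each truncated summand has
variance $(2+o(1))\log y\sim\log k$, and it is bounded by $y=o(\sqrt{k\log k})$.
Lindeberg's theorem gives $(S_k-\E S_k)/\sqrt{k\log k}\to N(0,1)$. Since
$\mu_x\to2$, this is \eqref{eq:clt}.

If $\gamma>d/2$, then \eqref{eq:tail} gives
$P(|\zeta|\ge\epsilon\sqrt{v_k})\le C_\epsilon v_k^{1-\alpha/2}\to0$.

The second limit is
\begin{equation}\label{eq:jump}
e(x)=\big(\min\{\eta(x),1-\eta(x)\}+o(1)\big)\,k^{1-\alpha}(\mu|u(x)|)^{-\alpha}.
\end{equation}
We claim that it holds in each of the following situations:
\begin{enumerate}
\item[(i)] $0<\gamma<d$, and $x$ is a fixed interior point with $u(x)\ne0$;
\item[(ii)] $\gamma=d/2$ and $l_1>0$, uniformly over $x\in\X_\circ$ with
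$t_1<|u(x)|\le t_2$, where $t_1=k^{-1/2}\log^2k$ and $t_2=1/\log k$.
\end{enumerate}
In (ii) it suffices to consider an arbitrary sequence of such points. Replacing
$Z_i$ by $-Z_i$ if necessary, assume $u(x)>0$. We apply Proposition
\ref{prop:jump}(b) with $y=k\mu u(x)$. In both situations $b(x)=o(u(x))$. For
(ii) this holds because $|b|\le C\rho^2=O(\sqrt{v_k})=o(t_1)$. Hence
$\E S_k\sim y$. By \eqref{eq:T2} and the continuity of $\eta$,
\[
P(Z_1<-vy)=\E[1-\eta(X^1);V_1>vy]=(1-\eta(x)+o(1))(vy)^{-\alpha}.
\]
In (i), $\lambda\to0$ and $\theta^\alpha=o(\lambda)$ by \eqref{eq:theta}. In
(ii), $\lambda\le\log^{-4}k$ and $\theta^2/\lambda\le C\lambda\log^2k\to0$. This
proves \eqref{eq:jump}.

\medskip
\emph{Step 2: the tube around $\cS$.} Substitute $x=\Phi(x_0,hw)$ with
$|w|\le M$. For fixed $w$ and fixed $x_0\in\cS\setminus\partial\cS$, this point
tends to $x_0$ and eventually lies in $\X_\circ$. By Proposition
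\ref{prop:bias}(a) and \eqref{eq:clt}, $T/h$ converges in distribution to
$w+\Xi$, where
\[
\Xi\sim N\big(2l_2K_4^{1/2}a(x_0),\ l_1^2\tau^2\big).
\]
Therefore $e(x)\to P(\Xi/w<-1)$ for all but at most two values of $w$. Also
$\int_{-M}^M|w|1\{\Xi/w<-1\}dw=\min\{\Xi^2,M^2\}/2$. Bounded convergence and
Proposition \ref{prop:coord}(a) give
\[
\frac{I_1}{h^2}\to\int_\cS\frac f{4\|\dot\eta\|}\,\E\min\{\Xi^2,M^2\}\,
d\Vol^{d-1}.
\]
As $M\to\infty$, the right side increases to $l_1^2\tau^2B_0+l_2^2B_4K_4$.

\medskip
\emph{Step 3: the rest of the interior.} We show that
\begin{equation}\label{eq:outer}
\lim_{M\to\infty}\limsup\,
\big|I_2/h^2-l_1^2\big(B(\gamma)-\tau^2B_0\big)\big|=0 .
\end{equation}
On $\X_\circ\cap\{|u|<u_0\}$ we have $|b|\le Ch$, and elsewhere $b\to0$
uniformly. So for large $M$ we eventually have $|2b|\le|u|/2$ throughout the
region of $I_2$. An error then requires $|\zeta|\ge|u|/2$, which gives
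$e\le C\pi_k(|u|)$ there. Recall from Proposition \ref{prop:coord} that $u(X)$
has a bounded density on $(-u_0,u_0)$.

If $\gamma<d/2$, then
\[
I_2\le C\int_{Mh}^1t\,\pi_k(t)\,dt+C\pi_k(u_0)\le CM^{2-\alpha}v_k+o(v_k).
\]
This proves \eqref{eq:outer}, because $B(\gamma)=\tau^2B_0$.

If $\gamma>d/2$, then $|u|e/v_k\le C|u|^{1-\alpha}$ on the region of $I_2$. This
bound is integrable over $\X$ because $\alpha<2$. Almost every $x$ eventually
belongs to the region and satisfies \eqref{eq:jump}. Since
$v_k=\mu^{-\alpha}k^{1-\alpha}$, dominated convergence gives
$I_2/v_k\to J_\gamma$.

If $\gamma=d/2$, then $I_2\le Cv_k$ by \eqref{eq:pi}, which settles the case
$l_1=0$. Let $l_1>0$, so that $Mh<t_1$ eventually. The points with
$|u|\notin(t_1,t_2]$ contribute at most
\[
C\Big(\int_{Mh}^{t_1}+\int_{t_2}^1\Big)
\Big(\frac1{kt}+\frac{v_k^2}{t^3}\Big)dt+C\pi_k(u_0)
\le\frac{C\log\log k}k+\frac{Cv_k}{M^2}+o(v_k).
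\]
On the remaining points, \eqref{eq:jump} reads $e=(1+o(1))/(8ku^2)$. On this
range the part of the density of $u(X)$ that comes from $\X_\circ$ is
$2B_0+o(1)$. Counting both signs of $u$, these points contribute
\[
(1+o(1))\,\frac{4B_0}{8k}\log\frac{t_2}{t_1}
\sim\frac{B_0\log k}{4k}=\frac{B_0v_k}2 .
\]
This proves \eqref{eq:outer} in the last case.

The sum $I_1+I_2$ does not depend on $M$. Steps 2 and 3 therefore give
\begin{equation}\label{eq:interior}
I_1+I_2=B(\gamma)v_k+B_4K_4\rho^4+o(v_k+\rho^4).
\end{equation}

\medskip
\emph{Step 4: the edge of the support.} The set
$\X_\partial\cap\{|u|\ge u_0\}$ has measure $O(\rho)$, and $e\le C\pi_k(u_0)$ on
it. It contributes $O(\rho v_k)$. On the rest of $\X_\partial$, fix
$\epsilon\in(0,1/2]$. For $u\ne0$, an error implies $T/u\le0$ and is implied by
$T/u<0$. Thus
\[
1\{-2b/u>1+\epsilon\}-P(|\zeta|\ge\epsilon|u|)\ \le\ e\ \le\
1\{-2b/u>1-\epsilon\}+P(|\zeta|\ge\epsilon|u|).
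\]
By Proposition \ref{prop:coord}, \eqref{eq:tail} and \eqref{eq:pi}, the
probability terms contribute at most
$C_\epsilon\rho\int_0^1t\pi_k(t)dt=o(v_k)$.

Since $|b|\le C\rho$, the indicators vanish unless $|u|\le C\rho$. Substitute
$x=\Psi(z_0,\rho t,\rho w)$ with $0\le t<\Lambda$ and $|w|\le C$. The boundary
point nearest to $x$ tends to $z_0$, so $b(x)/\rho\to\Theta(z_0,t)$ by
Proposition \ref{prop:bias}(b). Bounded convergence and \eqref{eq:Theta} give
\[
\frac1{\rho^3}\int_{\X_\partial\cap\{|u|<u_0\}}
|u|\,1\Big\{\frac{-2b}u>1\pm\epsilon\Big\}f
\to\int_{\partial\cS}\frac f{2\|\dot\eta_\parallel\|}\int_0^\Lambda
\frac{2\Theta^2}{(1\pm\epsilon)^2}\,dt\,d\Vol^{d-2}
=\frac{B_3K_3}{(1\pm\epsilon)^2}.
\]
Letting $\epsilon\to0$, we obtain $I_3=B_3K_3\rho^3+o(v_k+\rho^3)$.

Suppose finally that $B_3=0$. Then the Lipschitz function $\dot\eta_\nu$
vanishes on $\partial\cS$. Propositions \ref{prop:coord}(b) and
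\ref{prop:bias}(b) give $|b|\le C\rho(\rho+|u|)$ on
$\X_\partial\cap\{|u|<u_0\}$. The upper indicator with $\epsilon=1/2$ now forces
$|u|\le C\rho^2$, so $I_3=O(\rho^5)+o(v_k)$. Together with \eqref{eq:interior},
this proves the classification statement in both cases. \qed

\section{Proofs of Corollary \ref{cor:opt} and Theorem \ref{thm:U}}\label{app:U}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Theorem \ref{thm:main} holds along every admissible sequence, so it holds
uniformly over $\log n\le k\le n/\log n$. For positive $C_1,C_2,i,j$,
\begin{equation}\label{eq:min}
\min_{k>0}\big\{C_1k^{-i}+C_2(k/n)^j\big\}
=(i+j)\Big(\frac{C_1}j\Big)^{\frac j{i+j}}\Big(\frac{C_2}i\Big)^{\frac i{i+j}}
n^{-\frac{ij}{i+j}}.
\end{equation}
The minimizer has order $n^{j/(i+j)}$. It lies in the permitted range, and
rounding it has no first-order effect. Take $j=p/d$, with $i=1$ if $\gamma<d/2$
and $i=\alpha-1$ if $\gamma>d/2$, and read off $C_1$ and $C_2$ from Theorem
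\ref{thm:main}.

If $\gamma=d/2$, the minimal risk is $O(n^{-p/(d+p)}\log n)$. Both terms obey
this bound at a minimizer, which forces $\log k\sim\frac p{d+p}\log n$. For all
such $k$ we have $v_k\sim\frac{p\log n}{2(d+p)}k^{-1}$, and \eqref{eq:min}
applies with $i=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
Put $\beta=d-\gamma\in(d/2,d]$ and
$\chi=\log\frac{(d-\gamma)^2}{d(d-2\gamma)}$. Primes denote derivatives in
$\gamma$. As $\gamma$ runs over $[0,d/2)$, $\chi$ increases from $0$ to
$\infty$, and for $\gamma>0$,
\begin{equation}\label{eq:chi}
\chi'=\frac{2\gamma}{\beta(d-2\gamma)},\qquad
\frac{\chi''}{\chi'}=\frac1\beta+\frac1\gamma+\frac1{d/2-\gamma}
\ge\frac1\beta+\frac8d .
\end{equation}
We show that $\log K_p$ is strictly convex as a function of $\chi$. Let $F$ be a
positive function of $\gamma$ with $L:=-(\log F)'>0$. Then
$d\log F/d\chi=-L/\chi'$. By \eqref{eq:chi}, $\log F$ is strictly convex in
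$\chi$ provided that
\begin{equation}\label{eq:crit}
L'/L<1/\beta+8/d .
\end{equation}
For $F=K_4^{1/2}$ we have $L=2/(\beta(\beta+2))$ and
$L'/L=1/\beta+1/(\beta+2)$, so \eqref{eq:crit} holds.

Now fix $s\in(0,1)$ and take $F=c_\gamma(s)$. Let $t=s/\ell(s)\in(0,1)$, and let
$\Omega$ be the first coordinate of a uniform point on the unit sphere. Polar
coordinates with $\|w\|=\ell(s)e^{-y}$ give
\[
F=\ell(s)\,\frac{\int_0^\infty e^{-\beta y}H(y)\,dy}
{\int_0^\infty e^{-\beta y}G(y)\,dy},\qquad
G(y)=P(\Omega\ge-te^y),\quad H(y)=e^{-y}\,\E[\Omega;\Omega>te^y].
\]
Consider the probability densities on $(0,\infty)$ proportional to
$e^{-\beta y}G$ and to $e^{-\beta y}H$. Then $L$ is the mean of the first minus
the mean of the second, and $L'$ is the corresponding difference of variances.
Since $G$ is nondecreasing and $e^yH$ is nonincreasing,
\begin{equation}\label{eq:L}
L\ge\frac1\beta-\frac1{\beta+1}=\frac1{\beta(\beta+1)} .
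\end{equation}

\emph{Case 1: $d\le3$.} Since $1/2\le G\le1$, the first density is at most
$2\beta e^{-\beta y}$, so its variance is at most $2/\beta^2$. By \eqref{eq:L},
\[
L'/L\le2+2/\beta<1/\beta+2/d+2\le1/\beta+8/d .
\]

\emph{Case 2: $d\ge4$.} Put $G_1=dG/dy$ and $H_1=-dH/dy$. The density of
$\Omega$ gives $G_1=c_d\,te^y(1-t^2e^{2y})_+^{(d-3)/2}$ and $H_1=H+tG_1$. Thus
$e^{-y}G_1$ and $e^{-y}H_1$ are nonnegative and nonincreasing. Integration by
parts gives $F=\ell(s)N/D$, where
\[
N=\int_0^\infty(1-e^{-\beta y})H_1\,dy,\qquad
D=G(0)+\int_0^\infty e^{-\beta y}G_1\,dy .
\]
Hence $L=N_1/N+D_1/D$, with $N_1=-N'=\int ye^{-\beta y}H_1dy$ and
$D_1=D'=\int ye^{-\beta y}G_1dy$. Each of $N_1'/N_1$ and $D_1'/D_1$ is the mean
of a density proportional to $ye^{-(\beta-1)y}$ times a nonincreasing function.
Each is therefore at most $2/(\beta-1)$. Also $N_1/N\le1/\beta$, because
$\beta ye^{-\beta y}\le1-e^{-\beta y}$. Consequently
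\[
L'=\frac{N_1}N\Big(\frac{N_1'}{N_1}+\frac{N_1}N\Big)
+\frac{D_1}D\Big(\frac{D_1'}{D_1}-\frac{D_1}D\Big)
\le\Big(\frac1\beta+\frac2{\beta-1}\Big)L ,
\]
and $2/(\beta-1)<4/(d-2)\le8/d$.

So \eqref{eq:crit} holds for every $s\in(0,1)$. By H\"older's inequality,
$\log K_3=\log\int_0^1c_\gamma(s)^2ds$ is strictly convex in $\chi$ as well. For
both values of $p$, the function
\[
(d+p)\log\PR_p=p\chi+d\log\big(K_p(\gamma)/K_p(0)\big)
\]
is therefore continuous and strictly convex in $\chi\in[0,\infty)$. It vanishes
at $0$, and it tends to infinity because $K_p(\gamma)\ge K_p(d/2)>0$. The
assertions on its shape follow once we check that it is negative at
$\gamma=d/5$, where $e^\chi=16/15$. Integrating \eqref{eq:L} for $p=3$, and
computing directly for $p=4$, we find
\[
\frac{K_3(d/5)}{K_3(0)}\le\Big(1+\frac1{4(d+1)}\Big)^{-2},\qquad
\frac{K_4(d/5)}{K_4(0)}=\Big(1+\frac1{2(d+2)}\Big)^{-2}.
\]
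Bernoulli's inequality then gives
\[
\PR_3(d,d/5)^{d+3}\le(16/15)^3(8/9)^2<1,\qquad
\PR_4(d,d/5)^{d+4}\le(16/15)^4(6/7)^2<1 .
\]

For $p=4$, the derivative vanishes when $2\gamma(d+2-\gamma)=d(d-2\gamma)$,
which gives $\gamma^*$. With $\psi=\gamma/(d-\gamma)$ we have
$\PR_4^{-(d+4)/2}=(1-\psi^2)^2(1+2\psi/(d+2))^d$, which gives $\bar\gamma$.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}\label{app:last}

As in Appendix \ref{app:mass}, we may condition on $Q=q\le2k/n$ at a cost of
$O(e^{-k/4})$.

(a) Here $|u|$ is bounded away from zero, so eventually $|2b|\le|u|/2$ on $\X$.
An error then requires $|\zeta|\ge\min_\X|u|/2$. For $\gamma=0$, Hoeffding's
inequality gives the claim. For $\gamma>0$, Proposition \ref{prop:jump}(a) and
\eqref{eq:theta} give $e(x)\le Ck^{1-\alpha}$ uniformly in $x$. The proof of
\eqref{eq:jump} in situation (i) uses only the continuity of $\eta$. Bounded
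convergence completes the proof.

(b) The estimates \eqref{eq:T1} and \eqref{eq:T2} hold for every $\gamma>0$.
Choose a ball in the interior of $\X$ on which $\sigma^2\ge c$ in regression, or
$c\le|u|\le1/2$ in classification. Let $x$ lie in the concentric ball of half
the radius. Put $y=Mk\log k$ if $\gamma=d$, and $y=Mk^{\gamma/d}$ if $\gamma>d$.
For a large constant $M$ and all large $k$, \eqref{eq:T1} gives
\[
P(V_2+\dots+V_k\ge y)\le k\,\E\min\{V_1,y\}/y\le1/2 .
\]
By \eqref{eq:T2}, it follows that
$P(\max_iW_i>1/2)\ge kP(V_1>y)/2\ge c/\log k$. Condition on neighbor locations
for which this event occurs. In regression, the variance of $\widehat\eta(x)$ is
then bounded below by a positive constant. In classification, $\widehat g(x)$
equals the label of the dominant neighbor, which differs from $g(x)$ with
probability at least $1/4$. Integrating over $x$ proves the claim. \qed

\end{document}
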